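# Sharp Regret Bounds for Rolling Scenario-Based Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that fulfills orders one at a time can value its inventory by sampling $N$ demand scenarios, solving a two-stage program, and repeating the calculation at the next order. This paper determines the regret of that rolling policy over $T$ orders. For any order process, the regret is at most a constant times the width of the forecast of total remaining demand, plus a term exponentially small in $N$, provided that one fixed forecast quantile has adequate conditional coverage. The bound allows multi-item orders, dependence, and arbitrary bounded costs, and it needs no nondegeneracy condition. For independent nonstationary single-unit orders at a fixed number $m\ge2$ of locations, the worst-case regret under an exact forecast is of order $\sqrt{T\log(2\min\{N,T\})}+Te^{-\Theta(N/m)}$. Thus $\Theta(m\log T)$ scenarios are necessary and sufficient for regret near $\sqrt T$. The best sample size gives $\Theta(\sqrt{T\log\log T})$, whereas exact expectations give the larger rate $\Theta(\sqrt{T\log T})$. Resampling $O(\log T)$ historical days, after discarding those with the largest nonconformity scores, attains the optimal rate $\Theta(\sqrt T)$.

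## 1. Introduction

Each fulfillment decision uses inventory that a later order might have needed. The dynamic program for this trade-off is too large to solve, so a common substitute draws scenarios of the remaining demand, allocates inventory optimally within each, and selects the decision with the lowest average cost. This is rolling sample-average approximation (SAA). It makes three errors at every epoch: the forecast is imperfect, the sample is finite, and the second stage sees the future.

The accumulation of these errors decides whether the policy is sound. Ye et al. (2026b) use rolling SAA for contextual fulfillment, and Ye et al. (2026a) supply it with conformal predictive distributions. The latter study bounds the regret of one decision within the two-stage model and leaves the sequential problem open. Adding up its bounds charges $T/\sqrt N$ for sampling. It also leaves out demand-forecast error and the cost of the two-stage approximation itself.

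This paper bounds the regret over the whole horizon against a decision maker who knows every order in advance. A general result shows that the errors do not accumulate when the demand forecast is narrow and has coverage at one fixed level. A second result identifies the worst-case regret for independent orders as a function of $N$. Too few scenarios cause linear regret, very many cause a smaller but unbounded loss of efficiency, and no sample size attains the optimal rate. A third result recovers that rate by changing only the forecast.

## 2. Related Work

The analysis draws on work in anticipatory optimization, online allocation, and forecast calibration.

### 2.1 Anticipatory Algorithms

Rolling SAA is also called hindsight optimization (Chong et al., 2000) or the expectation algorithm (Van Hentenryck and Bent, 2006). Mercier and Van Hentenryck (2007) separate its loss into anticipativity and sampling errors and identify the former as the harder one to bound. They also obtain logarithmic sample sizes. Exponential SAA bounds of this kind depend on the cost gaps between decisions (Kleywegt et al., 2002), which can vanish when costs vary continuously across orders. Sinclair et al. (2023) bound regret by a hindsight bias along the visited states.

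The closest work is that of Besbes et al. (2022), who show that the policy inherits guarantees from algorithms designed for structured request distributions. The results here bound the anticipativity error without such structure, and their sampling exponent does not depend on cost gaps.

### 2.2 Online Resource Allocation

Vera and Banerjee (2021) obtain constant regret for finitely many request types. Their compensated coupling is the telescoping identity used in Appendix A.2. For independent nonstationary requests, Jiang et al. (2025) attain $O(\sqrt T)$ regret with a gradient method. Feng et al. (2026) learn from a single sample with fixed type-specific reward distributions, and Xu et al. (2026) obtain polylogarithmic regret for re-solving under smoothness and nondegeneracy assumptions.

The rate $\sqrt T$ was therefore known to be attainable by other policies. This paper determines when rolling SAA attains it and how far it can fall short.

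### 2.3 Calibration and Conformal Forecasting

Gneiting et al. (2007) propose maximizing sharpness subject to calibration. Theorem 1 gives this principle a regret interpretation. Ye et al. (2026a) show that marginal calibration does not control decision cost, and the coverage required here is accordingly conditional. The binomial argument that establishes it from data follows training-conditional conformal validity (Vovk, 2012).

## 3. Problem Setting

### 3.1 Fulfillment Problem

There are $m$ inventory positions, each an item at a location, with initial stock $b_0\in\mathbb Z_+^m$. An action is a vector of units drawn from these positions. The action set $\mathcal U\subset\mathbb Z_+^m$ is finite, contains the unit vectors $e_1,\dots,e_m$, and is closed under removing units. Orders are *single-unit* when $\mathcal U=\{0,e_1,\dots,e_m\}$.

An order is a cost vector $c\in[0,1]^{\mathcal U}$. The entry $c(u)$ is its expected cost under action $u$ with the best carriers, including delivery penalties, consolidation discounts, and lost sales. An ineligible action is given cost one.

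Orders $c_1,\dots,c_T$ follow an arbitrary process that the decisions do not affect. After seeing $c_t$, the retailer chooses $u_t\le b_{t-1}$, leaving $b_t=b_{t-1}-u_t$.

### 3.2 Hindsight Benchmark

For a finite list $S$ of orders, let $\Phi_S(\lambda)=\sum_{c\in S}\min_u[c(u)+\lambda\cdot u]$. The recourse cost at $b\in\mathbb R^m$ is

$$
Q(b;S)=\min_x\Big\{\sum_{s,u}c_s(u)x_{su}+\Big\|\Big(\sum_{s,u}u\,x_{su}-b\Big)^+\Big\|_1\Big\}
=\max_{\lambda\in[0,1]^m}\{\Phi_S(\lambda)-\lambda\cdot b\},\tag{1}
$$

where each $x_s$ is a probability vector on $\mathcal U$. When $b\ge0$, exceeding the inventory never helps, so (1) is the usual allocation linear program. A maximizer $\lambda$ is an *optimal price* at $b$.

Write $S_t=(c_{t+1},\dots,c_T)$. The regret is

$$
\mathcal R=\sum_{t=1}^Tc_t(u_t)-Q(b_0;S_0).
$$

Its expectation bounds the excess cost over the optimal sequential policy.

### 3.3 Demand Forecasting Problem

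Let $\mathcal F_t$ be the information available once order $t$ has arrived. A forecast is an $\mathcal F_t$-measurable distribution $\widehat P_t$ on finite lists of orders. It is *exact* if it equals the conditional law of $S_t$.

## 4. Sequential Fulfillment Optimization

### 4.1 Rolling SAA Policy

At epoch $t$, the policy draws $N$ independent scenarios $S^1,\dots,S^N$ from $\widehat P_t$. It chooses a feasible action that minimizes

$$
c_t(u)+\frac1N\sum_{\omega=1}^NQ(b_{t-1}-u;S^\omega)\tag{2}
$$

to within a tolerance $\varepsilon_t\ge0$. Given $\mathcal F_t$, the scenarios and the decision are independent of $S_t$. The case $N=\infty$ uses the expectation under $\widehat P_t$. Throughout, $n=\min\{N,T\}$.

### 4.2 Theoretical Properties

Two properties of the forecast enter the bound. The first is its width. Let $\bar\Phi_t$ be any $\mathcal F_t$-measurable point forecast of $\Phi_{S_t}$. Let $\Delta_t(S)$ be the Lipschitz constant of $\Phi_S-\bar\Phi_t$ on $[0,1]^m$ in the maximum norm. The gradient of $\Phi_S$ is the inventory that $S$ would use at given prices, so $\Delta_t$ measures error in total demand. An $\mathcal F_t$-measurable $D_t\ge1$ is an *error radius* if, for all $x\ge1$,

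$$
\widehat P_t\{\Delta_t>xD_t\}\le\frac1{nx^2},\qquad
\mathbb P\{\Delta_t(S_t)>xD_t\mid\mathcal F_t\}\le\frac1{x^2}.\tag{3}
$$

The second property is coverage. The hindsight loss of action $u$ under future $S$ is

$$
\ell_t(u;S)=c_t(u)+Q(b_{t-1}-u;S)-\min_{u'\in\mathcal U}\{c_t(u')+Q(b_{t-1}-u';S)\}.
$$

Fix $\beta\in(0,1)$. Define the forecast quantile and its true miscoverage by

$$
q_t(u)=\min\{x:\widehat P_t\{\ell_t(u;\cdot)>x\}\le\beta\},\qquad
\alpha_t=\max_u\mathbb P\{\ell_t(u;S_t)>q_t(u)\mid\mathcal F_t\}.
$$

Let $\mathcal A=\{u-u':u,u'\in\mathcal U\}$. Set $p=m+1$ for single-unit orders and $p=|\mathcal A|$ otherwise.

**Theorem 1 (Horizon regret for any order process and forecast).** *There is a constant $C$, depending only on $\mathcal U$ and $\beta$, such that*

$$
\mathbb E\mathcal R\le C\Big(\mathbb E\max_tD_t+Te^{-\beta N/8}+\sum_{t=1}^T\mathbb E\Big[\Big(\alpha_t-\frac1{8p}\Big)^++\varepsilon_t\Big]\Big).
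$$

The width is charged once, although the forecast is used $T$ times. Miscoverage is charged only above a fixed tolerance. For example, with $\beta=1/(16p)$, the coverage term vanishes for any forecast within total variation distance $1/(16p)$ of the truth at every epoch. Some coverage is necessary, because a forecast with bounded error radius can otherwise have linear regret (Appendix A.5).

The theorem also covers selection among the minimizers of $L$ independent samples, with $C$ depending on $L$. Delivery-forecast error can be added directly. If $c_t$ is a forecast cost vector within $\delta_t$ of the true one in every entry, the regret under true costs is at most $\mathcal R+2\sum_t\delta_t$, since the policy's cost and the benchmark each move by at most $\sum_t\delta_t$.

The proof bounds regret by a fraction of itself. At each epoch, it considers all prices that are optimal for nearby inventories. The worst losses of the chosen actions at these prices sum to at most $p\mathcal R$ plus a width term. The worst losses of the safest actions sum to an arbitrarily small multiple of $\mathcal R$ plus a width term. Sampling and coverage place the policy's expected loss below a combination of the two sums that puts little weight on the first.

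The next result shows that the bound is sharp. Let $R^*(T,N)$ be the supremum of $\mathbb E\mathcal R$ over initial inventories and independent, not necessarily identically distributed, orders, when the forecast is exact and $\varepsilon_t=0$.

**Theorem 2 (Worst-case regret for every sample size).** *Let $m\ge2$. There are constants $C$ and $T_0$, depending only on $\mathcal U$, such that for all $T\ge T_0$ and $1\le N\le\infty$,*

$$
\frac1C\Big(\sqrt{T\log(2n)}+Te^{-3N/m}\Big)\le R^*(T,N)\le C\Big(\sqrt{T\log(2n)}+Te^{-N/(64p)}\Big).
$$

*The lower bound also holds for the excess cost over the optimal sequential policy.*

For single-unit orders, the theorem gives three regimes.

| Scenarios per order | Worst-case regret |
|---|---|
| $N\le(m/12)\log T$ | $\Omega(T^{3/4})$, and $\Theta(T)$ for fixed $N$ |
| $N=\lceil32(m+1)\log T\rceil$ | $\Theta(\sqrt{T\log\log T})$, the best order over all $N$ |
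| $N\ge T$, including $N=\infty$ | $\Theta(\sqrt{T\log T})$ |

With few scenarios, the policy pays to correct apparent inventory imbalances and later pays to undo the corrections. With many, it detects rare shortages and keeps declining orders because an almost equally good one is about to arrive. It then holds too much stock when those opportunities end.

The second failure suggests removing extreme scenarios. Suppose that $M$ historical days are available, and let $S_t^i$ list the orders after epoch $t$ on day $i$. Give day $i$ the nonconformity score

$$
A_i=\max_t\operatorname{Lip}\Big(\Phi_{S_t^i}-\frac1M\sum_{j=1}^M\Phi_{S_t^j}\Big).
$$

With $\beta=1/(32p|\mathcal U|)$, discard the $\lfloor\beta M\rfloor$ days with the largest scores. The *trimmed forecast* is uniform on the lists $S_t^i$ of the remaining days.

**Theorem 3 (Optimal regret from trimmed historical days).** *Let $T\ge2$ and $\varepsilon_t=0$. Suppose that the orders are independent and that the historical days are independent copies of the current day. There is a constant $C$, depending only on $\mathcal U$, such that the trimmed forecast gives $\mathbb E\mathcal R\le C\sqrt T$ whenever $M,N\ge C\log T$. No policy has worst-case regret $o(\sqrt T)$, even if it knows the distributions.*

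In the worst case, rolling SAA therefore does better with logarithmically many trimmed days than with any number of scenarios from the true distribution.

## 5. Conclusions

The horizon cost of rolling SAA is controlled by the width of the demand forecast and its coverage at one level. For independent orders, the worst-case cost is not monotone in the number of scenarios, and trimming by nonconformity restores the optimal rate.

The results have three limitations. The multiplicative constants come from a covering argument and grow at least exponentially in $|\mathcal U|$, although the exponents that govern the sample size are explicit. The model excludes effects of decisions on later costs, such as congestion. Finally, scenarios should describe future orders with the same costs as current ones. Theorem 1 applies to a second stage that omits future delivery penalties, as in Ye et al. (2026a), but the omission can make the error radius proportional to $T$.

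## Appendix A. Proofs and Supporting Results

### A.1 Setup and Price Sensitivity

Constants $C$ depend only on $\mathcal U$, and from Appendix A.4 onward also on $\beta$. Subscripts show further dependence. Inventory distances are in $\ell_1$, and $\bar u=\max_{u\in\mathcal U}\|u\|_1$. An action is *best* for $c$ at $\lambda$ if it minimizes $c(u)+\lambda\cdot u$.

Three facts follow from (1).

- **(F1)** Any optimal $x$ and $\lambda$ form a saddle point. Thus $x$ uses only best actions, and the excess $y=\sum u\,x_{su}-b$ satisfies $\lambda_i=1$ if $y_i>0$ and $\lambda_i=0$ if $y_i<0$.
- **(F2)** The difference $Q(b-a;S)-Q(b;S)$ is the average of $\lambda\cdot a$ over optimal prices along the segment from $b$ to $b-a$.
- **(F3)** Replacing an infeasible $u$ by the coordinatewise minimum of $u$ and $b_{t-1}$ lowers $Q$ by at least one and raises $c_t$ by at most one. Hence the minimum of (2) over feasible actions equals its minimum over $\mathcal U$.

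The proofs use the following Chernoff bound: a binomial variable with mean at least $z$ is at most $z/2$ with probability at most $e^{-z/8}$. The first lemma is a sensitivity result in the manner of Cook et al. (1986).

**Lemma 1 (Price sensitivity).** *There is $\kappa\ge1$, depending only on $\mathcal U$, with the following properties. Let $\lambda,\lambda'$ be optimal for $S$ at $b,b'$, and let $x$ be optimal at $b$.*

*(a) The total mass of $x$ on actions that are not best at $\lambda'$ is at most $\kappa\|b-b'\|_1$.*

*(b) If $a\in\mathcal A$ and $\kappa\|b-b'-\rho a\|_1<\rho$, then $\lambda'\cdot a\ge\lambda\cdot a$.*

*(c) If $\Phi_S-\Phi_{S'}$ is $r$-Lipschitz, then $\lambda$ is optimal for $S'$ at some inventory within $r$ of $b$.*

**Proof.** Let $v=\lambda'-\lambda$. The numbers $(v\cdot a)_{a\in\mathcal A}$ have finitely many possible sign patterns. For each pattern, fix a representative $v'$ whose nonzero products $v'\cdot a$ have absolute value at least one. Let $\kappa\ge1$ bound all the norms $\|v'\|_\infty$.

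Let $x'$ be optimal at $b'$, with excess $y'$. Then

$$
b-b'=\sum_{s,u,u'}x_{su}x'_{su'}(u-u')-y+y'.\tag{4}
$$

By (F1), each pair with positive weight has $v\cdot(u-u')\ge0$, strictly if $u$ is not best at $\lambda'$. Also $-v_iy_i\ge0$ and $v_iy_i'\ge0$. Since $\mathcal A$ contains the unit vectors, the same inequalities hold for $v'$. Thus $v'\cdot(b-b')$ is at least the mass in (a), which proves (a). If $v\cdot a<0$, then $0\le v'\cdot(b-b')\le-\rho+\kappa\|b-b'-\rho a\|_1$, which proves (b).

For (c), $\lambda$ maximizes $\Phi_{S'}(\zeta)-\zeta\cdot b-r\|\zeta-\lambda\|_\infty$ over $\zeta\in[0,1]^m$. By the minimax theorem, it maximizes $\Phi_{S'}(\zeta)-\zeta\cdot b-\delta\cdot(\zeta-\lambda)$ for some $\|\delta\|_1\le r$. ∎

### A.2 Bounds Along a Decision Path

This subsection and the next are deterministic. Fix any orders and any feasible decisions, and write $Q_t=Q(\cdot\,;S_t)$. Let $\Lambda_t(r)$ be the set of prices optimal for $S_t$ at some inventory within $r$ of $b_t$, and let

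$$
\sigma_t^r(a)=\max_{\lambda\in\Lambda_t(r)}\lambda\cdot a,\qquad a\in\mathcal A.
$$

For $h\in\mathbb R^{\mathcal A}$ with $h(0)=0$, define

$$
w(c,u;h)=\max_{u'}\{c(u)-c(u')+h(u-u')\},\qquad\mu(c;h)=\min_uw(c,u;h).
$$

Both functions are nonnegative, and they are continuous and nondecreasing in $h$. The value $w(c,u;\sigma_t^r)$ is the largest amount by which $u$ is beaten at a price in $\Lambda_t(r)$. The *margin* $\mu(c;\sigma_t^r)$ is zero exactly when one action is best at all those prices.

**Lemma 2 (Path bounds).** *For every $r\ge1$:*

*(a) For each $t$, at most $Cr$ orders $s>t$ have $\mu(c_s;\sigma_t^r)>0$.*

*(b) $\sum_tw(c_t,u_t;\sigma_t^r)\le p\mathcal R+Cr$.*

*(c) There are vectors $h_0^r,\dots,h_T^r$ with $\sigma_t^r\le h_t^r\le\sigma_t^{Cr}$ and $\sum_t\|h_t^r-h_{t-1}^r\|_1\le C(\mathcal R+r)/r$.*

**Proof.** For (a), let $\lambda^a$ attain $\sigma_t^r(a)$ and let $x$ be optimal at $b_t$. If order $s$ has positive margin, each of its actions fails to be best at some $\lambda^a$. Lemma 1(a) bounds the number of such orders by $\kappa|\mathcal A|r$.

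For the other parts, define for $\delta\in\mathbb R^m$

$$
g_t(\delta)=c_t(u_t)+Q_t(b_t+\delta)-Q_{t-1}(b_{t-1}+\delta)\ge0.
$$

Since $Q_T(b_T+\delta)\le\|\delta^-\|_1$ and $Q_0(b_0+\delta)\ge Q_0(b_0)-\|\delta^+\|_1$, telescoping gives

$$
\sum_tg_t(\delta)\le\mathcal R+\|\delta\|_1,\qquad\sum_tg_t(0)=\mathcal R.\tag{5}
$$

For any $u'$, put $a=u_t-u'$. Serving order $t$ by $u'$ is one option in $Q_{t-1}$, so

$$
g_t(\delta)\ge c_t(u_t)-c_t(u')+Q_t(b_t+\delta)-Q_t(b_t+\delta+a).\tag{6}
$$

Take $\delta=-\rho a$ with $\rho=2\kappa r+1$. By (F2) and Lemma 1(b), the last difference is at least $\sigma_t^r(a)$. Hence $w(c_t,u_t;\sigma_t^r)\le\sum_{a\in\mathcal A}g_t(-\rho a)$, and (5) proves (b) with $p=|\mathcal A|$.

For single-unit orders, write $e_0=0$ and let $\delta_i=-(r+3)\sum_{k=0}^m(e_i-e_k)$. Let $\lambda$ be optimal at $b$, within $r$ of $b_t$, and let $\lambda'$ be optimal at $b'$, within $2$ of $b_t+\delta_i$. Put $v=\lambda'-\lambda$, $v_0=0$, and $J=\{k:v_k>v_i\}$. The vector $v'_k=\mathbf 1_J(k)-\mathbf 1_J(0)$ satisfies $v'\cdot a\ge0$ whenever $a\in\mathcal A$ and $v\cdot a\ge0$. Equation (4) gives

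$$
0\le v'\cdot(b-b')\le-(r+3)|J|+r+2.
$$

Thus $J$ is empty, and $\lambda'\cdot(e_i-e_k)\ge\sigma_t^r(e_i-e_k)$ for all $k$. By (6), $w(c_t,u_t;\sigma_t^r)\le g_t(\delta_i)$ when $u_t=e_i$. This proves (b) with $p=m+1$.

For (c), take $\rho=2\kappa r$ and

$$
h_t^r(a)=\frac{Q_t(b_t-2\rho a)-Q_t(b_t-\rho a)}{\rho}.
$$

The two inequalities follow from (F2) and Lemma 1(b). Moreover, $\rho\,[h_t^r(a)-h_{t-1}^r(a)]=g_t(-2\rho a)-g_t(-\rho a)$, so (5) bounds the variation. ∎

### A.3 Total Margin Lemma

**Lemma 3 (Total margin).** *For every $\eta>0$ and $r\ge1$,*

$$
\sum_{s=1}^T\mu(c_s;\sigma_s^r)\le\eta\mathcal R+C_\eta r.
$$

**Proof.** Write $\mu_s=\mu(c_s;\sigma_s^r)$. Let $\theta\in(0,1)$ and $\Gamma\ge1$ be chosen below, and put $r_1=\Gamma r$ and $r_2=r_1/\theta$. Extend $h=h^{r_1}$ and $H=h^{r_2}$ to times $\tau\in[0,T]$ by linear interpolation. Let $\nu$ and $\nu'$ be their $\ell_1$ arc-length measures on $[0,T]$. Both paths dominate $\sigma_t^r$ at integer times, so for all $\tau$ and $a$,

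$$
h_\tau(a)+H_\tau(-a)\ge0.\tag{7}
$$

The proof charges each margin to the movement of these two paths.

*Step 1: reduction to tight orders.* By Lemma 2, at most $Cr_2$ orders have $\mu(c_s;h_0)>0$ or $\mu(c_s;H_0)>0$. They contribute at most $Cr_2$. Discard them, together with the orders having $\mu_s=0$.

For each remaining $s$, let $\tau_s<s$ be the last time before $s$ at which $\mu(c_s;h_\tau)=0$, and put $I_s=(\tau_s,s]$. Define $\tau_s'$ and $I_s'$ in the same way from $H$. If $\tau\in I_s$, then $\lceil\tau\rceil\in I_s$. Lemma 2(a,c) therefore shows that each time lies in at most $Cr_1$ intervals $I_s$ and at most $Cr_2$ intervals $I'_s$. By the variation bound in Lemma 2(c),

$$
\sum_s\big[\nu(I_s)+\nu'(I_s')\big]\le C(\mathcal R+r_2),\qquad
\sum_s\nu'(I_s)\le C\theta(\mathcal R+r_2).
$$

Call $s$ *tight* if

$$
\nu(I_s)\le\mu_s/\theta,\qquad\nu'(I_s')\le\mu_s/\theta,\qquad\nu'(I_s)\le\mu_s/4.
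$$

The other orders contribute at most $C\theta(\mathcal R+r_2)$, where $C$ does not depend on $\theta$ or $\Gamma$.

*Step 2: a function that identifies the scale of $\mu_s$.* Fix a tight order $s$. Choose $u^\circ$ with $w(c_s,u^\circ;H_{\tau'_s})=0$, and define the slacks

$$
f_s(\tau,v)=c_s(v)-c_s(u^\circ)-H_\tau(u^\circ-v),\qquad v\in\mathcal U.
$$

They are nonnegative at $\tau_s'$. Since $I_s$ and $I_s'$ are nested, tightness gives $f_s\ge-\mu_s/\theta$ on $I_s$.

Choose $u$ with $w(c_s,u;h_{\tau_s})=0$. By the definition of $\mu_s$, there are $\lambda\in\Lambda_s(r)$ and an action $u'$, best at $\lambda$, that beats $u$ there by at least $\mu_s$. The function

$$
z(\tau)=c_s(u)-c_s(u')+h_\tau(u-u')
$$

has $z(s)\ge\mu_s$ and $z(\tau_s)\le0$. Hence $|z|\le\mu_s/\theta$ on $I_s$.

Because $u'$ is best at $\lambda$, we have $f_s(s,u')\le0$. The choice of $u$ and (7) give $f_s(\tau_s,u)\le0$. Both of these slacks therefore stay in $[-\mu_s/\theta,\mu_s/4]$ on $I_s$. Now consider

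$$
y(\tau)=h_\tau(u-u')+H_\tau(u^\circ-u)-H_\tau(u^\circ-u')
=z(\tau)-f_s(\tau,u)+f_s(\tau,u').
$$

This function depends on $s$ only through the triple $(u^\circ,u,u')$. It satisfies $|y|\le3\mu_s/\theta$ on $I_s$ and $y(s)-y(\tau_s)\ge3\mu_s/4$.

Let $E_s=\{\tau\in I_s:|y(\tau)|\ge\mu_s/8\}$. The excluded values of $y$ form an interval of length $\mu_s/4$, so $y$ has variation at least $\mu_s/2$ on $E_s$. Consequently,

$$
\mu_s\le2(\nu+\nu')(E_s),\qquad
\frac\theta3|y(\tau)|\le\mu_s\le8|y(\tau)|\quad\text{for }\tau\in E_s.\tag{8}
$$

*Step 3: each time lies in at most $C_\theta r$ sets $E_s$.* Fix $\tau$ and a triple, and consider the tight orders with that triple and $\tau\in E_s$. By (8), their margins lie in a common interval $[\mu_-,\mu_+]$ with $\mu_+/\mu_-=24/\theta$. Their truncated slack vectors

$$
\big(\min\{f_s(\tau,v),\mu_+\}\big)_{v\in\mathcal U}
$$

lie in $[-\mu_+/\theta,\mu_+]^{\mathcal U}$. Cover this cube by $C_\theta$ boxes of side $\mu_-/4$.

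Let $s$ be the earliest order in a box, and let $s'>s$ be another. At $\lambda\in\Lambda_s(r)$, the priced cost of $v$ relative to $u^\circ$ is, for either order, its slack at $\tau$ plus the common term

$$
H_\tau(u^\circ-v)-\lambda\cdot(u^\circ-v)\ \ge\ -\nu'(I_s)\ \ge\ -\mu_+/4.
$$

An action that is best for one of the two orders at such a price therefore has slack at most $\mu_+/4$ for that order. Truncation is then inactive at this action for both orders, and their slacks differ by at most $\mu_-/4$.

Suppose that one action $v$ were best for $s'$ throughout $\Lambda_s(r)$. At some $\lambda\in\Lambda_s(r)$, a best action $v'$ for $s$ beats $v$ by at least $\mu_-$. By the preceding comparison, $v'$ also beats $v$ for $s'$, by at least $\mu_-/2$. This is a contradiction. Thus $\mu(c_{s'};\sigma_s^r)>0$, and Lemma 2(a) allows at most $Cr$ orders in the box. Summing over boxes and triples proves the claim of this step.

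*Step 4: conclusion.* By (8), Step 3, and Lemma 2(c), the tight orders contribute at most

$$
C_\theta r\,(\nu+\nu')([0,T])\le C_\theta'(\mathcal R/\Gamma+r).
$$

Choose $\theta$ so that the coefficient $C\theta$ in Step 1 is at most $\eta/2$. Then choose $\Gamma\ge2C_\theta'/\eta$. ∎

### A.4 Proof of Theorem 1

Write $R=\mathbb E\mathcal R\le T$, $D^*=\max_tD_t$, $D=\mathbb ED^*$, and $\alpha_0=1/(8p)$. Apply Lemma 3 with $\eta=\beta/30$. All losses $\ell_t$ lie in $[0,1+2\bar u]$.

*Reduction to hindsight losses.* If $\lambda$ is optimal for $S_t$ at $b_{t-1}-u$, then using $\lambda$ in the dual of $Q_{t-1}$ gives

$$
c_t(u)+Q_t(b_{t-1}-u)-Q_{t-1}(b_{t-1})\le c_t(u)+\lambda\cdot u-\min_{u'}\{c_t(u')+\lambda\cdot u'\}\le w(c_t,u;\sigma_t^{2\bar u}).
$$

Minimizing over $u$ shows that $g_t(0)\le\ell_t(u_t;S_t)+\mu(c_t;\sigma_t^{2\bar u})$. By (5) and Lemma 3,

$$
R\le\sum_t\mathbb E\ell_t(u_t;S_t)+\eta R+C.\tag{9}
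$$

*Loss envelopes.* Let $\mathcal S_{t,k}=\{S:\Delta_t(S)\le2^kD_t\}$. For $k\ge1$, let $W_{t,k}(u)$ be the essential supremum of $\ell_t(u;\cdot)$ on this set under the sum of the forecast and true conditional laws. Put $V_{t,k}=\min_uW_{t,k}(u)$. These quantities are $\mathcal F_t$-measurable.

If $S_t\in\mathcal S_{t,1}$ and $S\in\mathcal S_{t,k}$, then $\Phi_S-\Phi_{S_t}$ is $2^{k+1}D^*$-Lipschitz. On the event $S_t\in\mathcal S_{t,1}$, Lemma 1(c) and (F2) therefore give

$$
W_{t,k}(u)\le w(c_t,u;\sigma_t^{r_k})\quad\text{for all }u,\qquad r_k=2^{k+1}D^*+2\bar u.
$$

By (3), this event has probability at least $3/4$ given $\mathcal F_t$ and $u_t$. Lemmas 2 and 3 hold on every path and for every radius, including the random radius $r_k$. Hence

$$
\sum_t\mathbb EW_{t,k}(u_t)\le\tfrac43pR+C2^kD,\qquad
\sum_t\mathbb EV_{t,k}\le\tfrac43\eta R+C2^kD.\tag{10}
$$

*Coverage.* Choose the least $K\ge1$ with $\sum_{k>K}4^{1-k}\le\alpha_0$. Separate futures whose loss is at most the quantile, other futures in $\mathcal S_{t,K}$, and futures outside that set. By (3),

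$$
\mathbb E[\ell_t(u_t;S_t)\mid\mathcal F_t,u_t]\le q_t(u_t)+\alpha_tW_{t,K}(u_t)+\sum_{k>K}4^{1-k}W_{t,k}(u_t).
$$

Since $\frac43p\alpha_0=\frac16$, (10) gives

$$
\sum_t\mathbb E\ell_t(u_t;S_t)\le\sum_t\mathbb Eq_t(u_t)+\frac R3+CD+C\sum_t\mathbb E(\alpha_t-\alpha_0)^+.\tag{11}
$$

*Sampling.* Let $\bar\ell_t(u)$ be the average loss over the scenarios. By (F3), $\bar\ell_t(u_t)\le\min_u\bar\ell_t(u)+\varepsilon_t$.

Each scenario has loss at least $q_t(u)$ with probability at least $\beta$. By the Chernoff bound, except with probability $|\mathcal U|e^{-\beta N/8}$, every action satisfies $q_t(u)\le(2/\beta)\bar\ell_t(u)$. For $N=\infty$, this inequality always holds. Also,

$$
\mathbb E\big[\min_u\bar\ell_t(u)\mid\mathcal F_t\big]\le\sum_{k\ge1}4^{1-k}V_{t,k}+C/T.
$$

Indeed, for $N\le T$, the minimum is at most $V_{t,k}$ for the least $k\ge1$ such that $\mathcal S_{t,k}$ contains all the scenarios. By (3), this index equals $k$ with probability at most $4^{1-k}$. For $N>T$, use the action attaining $V_{t,1}$ and note that the expected fraction of scenarios outside $\mathcal S_{t,1}$ is at most $1/T$.

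Summing and applying (10) gives

$$
\sum_t\mathbb Eq_t(u_t)\le\frac{4\eta}\beta R+C\Big(D+Te^{-\beta N/8}+\sum_t\mathbb E\varepsilon_t\Big).\tag{12}
$$

The coefficients of $R$ on the right sides of (9), (11), and (12) sum to at most $1/2$. Rearranging proves the theorem.

For selection among $L$ sample minimizers, sum the sampling bounds over the $L$ samples and use $\eta=\beta/(30L)$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Take $\bar\Phi_t=\mathbb E\Phi_{S_t}$, and let $u(c,\lambda)$ be the first best action in a fixed ordering. Then

$$
\max_t\Delta_t(S_t)\le X:=\sup_{t,\lambda}\Big\|\sum_{s>t}\big(u(c_s,\lambda)-\mathbb Eu(c_s,\lambda)\big)\Big\|_1.
$$

For fixed $u$, the sets $\{(s,c):s>t,\ u(c,\lambda)=u\}$ are orthants in the coordinates $s$ and $c(u)-c(u')$, $u'\ne u$. Their VC dimension is at most $|\mathcal U|$.

For $T$ independent points and a class of VC dimension $d$, symmetrization and chaining bound the expected largest deviation of a count from its mean by a universal multiple of $\sqrt{dT}$ (Boucheron et al., 2013, Chapters 11 and 13). Changing one order changes $X$ by at most $2\bar u$. Together with the bounded-differences inequality, this gives

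$$
\mathbb EX\le C\sqrt T,\qquad\mathbb P\{X>\mathbb EX+z\}\le e^{-z^2/(2\bar u^2T)}.\tag{13}
$$

Thus $D_t=C\sqrt{T\log(2n)}$ satisfies (3). An exact forecast has $\alpha_t\le\beta$, so Theorem 1 with $\beta=1/(8p)$ proves the upper bound.

**Lower bound for small samples.** Index the positions cyclically and put $\gamma=1/(4m)$. An order of type $j$ at epoch $t$ costs zero at its home position $j$ and costs $\gamma(1+t/T)$ if diverted to $j+1$. Every other action costs one. The horizon has three phases.

1. There are $\lfloor T/(3m)\rfloor$ rounds, each containing one order of every type.
2. For each $j$, there are $4m^2$ independent orders, each equally likely to have type $j$ or $j+1$. Let $Z_j$ count those of type $j$.
3. The remaining orders are deterministic and include more than $T/(3m)+4m^2$ of each type. This is possible for large $T$.

The initial stock at $j$ is the expected number of type-$j$ orders. An online policy can serve the first two phases at home and divert $Z_j-\min_iZ_i$ type-$j$ orders in the third. Its cost is at most $2m^2$.

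Consider rolling SAA in the first phase. Suppose that every earlier order was served at home or diverted, and let $d_j$ count the diversions of type $j$. In a scenario, put

$$
y_j=Z_j-d_j-\min_i(Z_i-d_i).
$$

Among the current and future orders, divert the $y_j$ earliest of type $j$ and serve the rest at home. This uses the inventory exactly.

To verify optimality, choose $i$ with $y_i=0$ and set $\lambda_i=0$. For $j\ne i$, choose $\lambda_j-\lambda_{j+1}$ strictly between the diversion costs of the last diverted and first undiverted type-$j$ orders, using zero as the lower endpoint if $y_j=0$. These prices lie in $[0,1/2)$ and make every assigned action uniquely best.

It follows that, in every scenario, an action of cost one has hindsight loss above $1/2$. Home service has loss at most $\gamma$, because a later order can be diverted instead. By induction, the policy only serves at home or diverts throughout the first phase. It diverts a type-$j$ order whenever $y_j\ge1$ in all $N$ scenarios.

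In each round, take a type $j$ with minimal $d_j$ at the start. It is still minimal when its order arrives, so $y_j=0$ requires $Z_j\le Z_i$ for all $i$. The $Z_i$ are independent and identically distributed, with atoms of size at most $1/(2m)$. This event therefore has probability at most $1/m+1/(2m)$. Each round thus contains a diversion with probability at least $(1-3/(2m))^N\ge e^{-3N/m}$. The excess over the online policy is at least

$$
\frac1{4m}\Big\lfloor\frac T{3m}\Big\rfloor e^{-3N/m}-2m^2.\tag{14}
$$

This instance also shows why coverage is needed. At each first-phase order of type $j$, forecast the single scenario with $Z_j=1$ and all other $Z_i=0$. The error radius is bounded independently of $T$, but every round contains a diversion.

**Lower bound for large samples.** Stock only position 1. An order of *value* $v$ has $c(0)=v$ and $c(e_1)=0$, and its other actions cost one. Put

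$$
J=2\lfloor T/4\rfloor,\quad\xi=\min\{N,T^{1/4}\},\quad k=\Big\lfloor\frac{\sqrt{J\log\xi}}{12}\Big\rfloor,\quad T_1=\lceil k\sqrt\xi\rceil,\quad B=J/2+k,
$$

and assume that $\xi$ exceeds a large constant $\xi_0$. The initial stock is $B$. The first $T_1\le T/2$ orders have values $v_t=(1-t/T_1)/2$. The next $J$ have independent values, equally likely to be zero or one, with sum $Y$. The rest have value zero.

For even $J$ and integer $0\le k\le J/8$, one has $\mathbb P\{Y\ge J/2+k\}\ge\frac1{15}e^{-16k^2/J}$ (Matoušek and Vondrák, 2008, Proposition 7.3.2). Hence $\mathbb P\{Y\ge B\}\ge\xi^{-1/4}$.

Suppose that $b$ units remain at epoch $t\le T_1$, with $1\le b\le B$. The opportunity cost of a unit in a scenario is the $b$-th largest future value. It is at least

$$
v_t+\frac12\mathbf 1\{Y\ge B\}-\frac{(B-Y)^+}{2T_1}.
$$

The fraction of scenarios with $Y\ge B$ is at least $\xi^{-1/4}/2$, except with probability $e^{-\xi^{3/4}/8}$. Also $\mathbb E(B-Y)^4\le Ck^4$. By Jensen's and Markov's inequalities, the scenario average of $(B-Y)^+$ is below $\xi^{1/4}k/2$, except with probability $C/\xi$. When both events hold, the average opportunity cost exceeds $v_t$ and the order is declined.

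The expected value served by rolling SAA is therefore at most $J/2+Ck/\sqrt\xi$. An online policy that serves the first $k$ orders and then only orders of value one obtains at least $k/4+J/2-\sqrt J/2$. For large $\xi_0$, the difference is at least

$$
k/8\ge\sqrt{T\log(2n)}/C.
$$

If $N>\xi_0$ and $T$ is large, the larger of this bound and (14) gives the stated lower bound. If $N\le\xi_0$, then (14) is linear in $T$ and suffices alone. ∎

### A.6 Proof of Theorem 3

*Width.* Use the reference $\bar\Phi_t=\mathbb E\Phi_{S_t}$, which the policy need not know. Let $X_i=\max_t\Delta_t(S_t^i)$, and let $\bar X$ be the average over all $M$ days. Then $|A_i-X_i|\le\bar X$, so the average score is at most $2\bar X$. Every retained day therefore has

$$
A_i\le2\bar X/\beta,\qquad X_i\le(1+2/\beta)\bar X.
$$

By (13), $D_t=C\sqrt T+(1+2/\beta)\bar X$ satisfies (3) for every $N$, and $\mathbb E\max_tD_t\le C\sqrt T$.

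*Coverage.* Fix $t$, an inventory $b$, and actions $u,u'$. Let $Z(S)=Q(b-u;S)-Q(b-u';S)$, and let $z$ be the least number with $\mathbb P\{Z(S_t)>z\}\le4\beta$. Then $\mathbb P\{Z(S_t)\ge z\}\ge4\beta$. Except with probability $e^{-\beta M/2}$, more than $2\beta M$ historical days have $Z\ge z$. More than $\beta M$ of these are retained, so $\widehat P_t\{Z\ge z\}>\beta$.

There are at most $T(\bar uT+1)^m|\mathcal U|^2$ choices of $t$, reachable $b$, and $u,u'$. For $M\ge C\log T$, all these inequalities hold together with probability at least $1-1/T$.

On that event, taking $b=b_{t-1}$ gives $q_t(u)\ge c_t(u)-c_t(u')+z$ for every $u'$ and its corresponding $z$. A loss above $q_t(u)$ then requires $Z(S_t)>z$ for some $u'$. Since $S_t$ is independent of $\mathcal F_t$,

$$
\alpha_t\le4\beta|\mathcal U|=\frac1{8p}\qquad\text{for all }t.
$$

The coverage term in Theorem 1 is therefore at most one. The sampling term is at most one when $N\ge C\log T$. This proves the upper bound.

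*Optimality.* The standard newsvendor example applies. Stock $J=\lfloor T/2\rfloor$ units at one position. Offer $J$ orders of value $1/2$, followed by $J$ independent orders equally likely to have value zero or one, with sum $Y$. A policy that leaves $y$ units after the first block has regret at least $|Y-y|/2$. Since $y$ is independent of the binomial variable $Y$, its expected regret is $\Omega(\sqrt T)$. ∎
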